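# One Integral Is Enough for Universal Sharpness-Aware Minimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Sharpness-aware objectives select among the global minima of an overparameterized model according to some function of the loss Hessian. Tahmasebi et al. (2024) introduced a class of sharpness measures built from $m$ integrals. They proved that in dimension $d$ it represents every continuous function of the eigenvalues on a compact set with $m=d$, and every continuous function of the Hessian with $m=d(d+1)/2$. We lower both bounds to the optimal value $m=1$, with no compactness assumption and with an integral that does not depend on the target. That integral is a discontinuous function of the Hessian, and we show that the earlier bounds are sharp for continuously differentiable integrals. We then prove that this restriction does not apply to the bias of the training objective. Every continuous function of the Hessian is, on any bounded range, exactly the explicit bias of an objective with $m=1$, the identity as outer function, a bounded continuous inner function, and $9d(d+3)/2$ fixed perturbations. The number of perturbations is optimal up to an absolute constant.

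## 1 Introduction

An overparameterized model has many parameter vectors of zero training loss, and a regularizer decides which of them is preferred. Sharpness-Aware Minimization (SAM) (Foret et al., 2021) makes this decision by evaluating the loss at nearby points. As the perturbation radius tends to zero, the worst-direction objective prefers minima whose Hessian has a small top eigenvalue, and the average-direction objective prefers a small trace (Wen et al., 2023).

Tahmasebi et al. (2024) placed these examples in a general class. A measure in their class applies a scalar function to the curvature in a direction $v$, integrates over $v$, and combines $m$ such integrals through an outer function. Their main result is that the class is universal. Their constructions use $d$ integrals for functions of the eigenvalues and $d(d+1)/2$ for general functions of the Hessian. They expect small $m$ to be adequate in practice, and they prove no lower bound.

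Since $d$ is the number of model parameters, this leaves a basic question: *how many integrals does universality require?* The question has two forms. One can ask that a target function be *represented* by a sharpness measure, or that it be the *explicit bias* of the associated objective. We show that in both forms the answer is one.

Our contributions are the following.

- We construct one smooth 1-Lipschitz inner function and one probability measure that represent every continuous function on all symmetric matrices with $m=1$. Only the outer function depends on the target (Theorem 1).
- We prove that $m=d$ and $m=d(d+1)/2$ are optimal when the integrals are continuously differentiable in the Hessian, even if every hyperparameter depends on the target (Theorem 2).
- We show that on a fixed domain the explicit bias is a relaxation of the sharpness measure. This relaxation is universal with $m=1$, the identity as outer function, and a measure with $O(d^2)$ atoms. This order is optimal (Theorems 3 and 4).

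| Task | Tahmasebi et al. (2024) | This paper |
|---|---|---|
| Represent functions of the eigenvalues | $m\le d$, compact domain | $m=1$, whole space |
| Represent functions of the Hessian | $m\le d(d+1)/2$ | $m=1$ |
| The same tasks with $C^1$ integrals | the same upper bounds | matching lower bounds |
| Obtain a prescribed explicit bias | through a representation with $C^1$ outer function; $C^3$ loss; shrinking domain | $m=1$, identity outer function; $C^2$ loss; fixed domain |

*Table 1: The number of integrals needed for universality.*

## 2 Related Work

Wen et al. (2023) determined the explicit bias of three SAM objectives on a fixed bounded domain, and Theorem 4 follows their formulation. They also observed that for a general regularizer, the minimizer may move a distance of order $\rho$ away from the zero-loss set, where $\rho$ is the perturbation radius. Their general theorem has a hypothesis that excludes this effect, whereas our construction relies on it. Later work studies the trace bias of zeroth-order methods (Zhang et al., 2025) and exponentially tilted objectives (Li et al., 2024; Gong and Li, 2025). These papers treat particular families of sharpness measures. To our knowledge, the bounds of Tahmasebi et al. (2024) are the best available for universality.

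The number $m$ resembles the latent dimension of Deep Sets, which must grow with the input size when the encoder is continuous (Wagstaff et al., 2022; Syed et al., 2026). It also resembles the number of terms in the superposition theorem of Kolmogorov (1957), where smoothness is likewise an obstruction (Vitushkin, 1954). Schmidt-Hieber (2021) obtained a one-term superposition on the cube by interleaving digits into a Cantor set. Theorem 1 uses that encoding, extended to the whole space. His inner function is discontinuous and so is not admissible in a sharpness measure. The additional step is to write it as an average of dilates of one smooth function. For this we place pieces at widely separated scales, as in the universal function of Birkhoff (1929).

The proof of Theorem 3 applies Baire's theorem to compact sets with a prescribed projection. We take this method from Körner (2003); see also Chang et al. (2018). The property we need is in the spirit of the independent sets of Mycielski (1964) and the large sets with injective projections of Coen et al. (2021). The hard function in Theorem 2 is a Weierstrass series, and the identity behind Proposition 1 is a form of the mean value theorem of Ásgeirsson (1937). We prove all the versions that we use.

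## 3 Background

### 3.1 Setting

The training loss is a function $L:\mathbb R^d\to\mathbb R_{\ge0}$. Let $\mathrm{Sym}_d$ be the space of real symmetric $d\times d$ matrices, and let $\lambda(H)\in\mathbb R^d$ list the eigenvalues of $H$ in decreasing order. We write
$$N=\frac{d(d+1)}2,\qquad D=\frac{d(d+3)}2,\qquad K_M=\{H\in\mathrm{Sym}_d:0\preceq H\preceq MI\}.$$
Let $u_1,\dots,u_N$ enumerate the vectors $e_i$ and $e_i+e_k$ with $i<k$. The map
$$q(H)=\big(\tfrac12u_j^tHu_j\big)_{j\in[N]}$$
is a linear isomorphism from $\mathrm{Sym}_d$ to $\mathbb R^N$.

### 3.2 Background on $(\phi,\psi,\mu)$-Sharpness Measures

Both definitions below are due to Tahmasebi et al. (2024).

**Definition 1 (Sharpness measure).** Let $\phi:\mathbb R^m\to\mathbb R$ and $\psi_1,\dots,\psi_m:\mathbb R\to\mathbb R$ be continuous, and let $\mu_1,\dots,\mu_m$ be Borel measures on $\mathbb R^d$. Put
$$F_\ell(H)=\int\psi_\ell\big(\tfrac12v^tHv\big)\,d\mu_\ell(v),\qquad F=(F_1,\dots,F_m).$$
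The sharpness measure is $S(x;\phi,\psi,\mu)=\phi(F(\nabla^2L(x)))$.

We call $F_1,\dots,F_m$ the *features*. All integrals are required to converge absolutely.

**Definition 2 (Sharpness-aware loss).** For a function $p:\mathbb R^d\to\mathbb R$, put
$$\Phi(p)=\phi\Big(\int\psi_1(p(v))\,d\mu_1(v),\dots,\int\psi_m(p(v))\,d\mu_m(v)\Big).$$
The sharpness-aware loss of radius $\rho>0$ is $L_\rho=L+\rho^2R_\rho$, where
$$R_\rho(x)=\Phi\Big(v\mapsto\frac{L(x+\rho v)-L(x)}{\rho^2}\Big).$$

## 4 Expressive Power and Universality

Our first result improves Theorems 1 and 2 of Tahmasebi et al. (2024) within their class of hyperparameters.

**Theorem 1 (Universality with one integral).** *For every $d\ge1$ there are a function $\psi\in C^\infty(\mathbb R)$ with $|\psi'|\le1$ and a Borel probability measure $\mu$ on $\mathbb R^d$, with finite moments of every order in $[0,2)$, that have the following property. For every continuous $S:\mathrm{Sym}_d\to\mathbb R$ there is a continuous $\phi:\mathbb R\to\mathbb R$ such that*
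$$S(H)=\phi\Big(\int\psi\big(\tfrac12v^tHv\big)\,d\mu(v)\Big)\qquad\text{for all }H\in\mathrm{Sym}_d.$$

The proof is in Appendix A.

Since $\lambda$ is continuous, the theorem covers all continuous functions of the eigenvalues. A function given only on a compact set is first extended by Tietze's theorem.

The feature in Theorem 1 is injective, so it is discontinuous when $d\ge2$. The next result shows that no saving at all is possible with continuously differentiable features. For $y\in\mathbb R^n$, define the continuous function
$$W_n(y)=\sum_{k\ge1}4^{-k}\cos\big(32^ky_{i(k)}\big),\qquad i(k)\in[n],\quad i(k)\equiv k\pmod n.$$

**Theorem 2 (Lower bounds for differentiable features).** *Suppose that the features are defined and $C^1$ on a nonempty open set $\Omega\subseteq\mathrm{Sym}_d$. Let $\phi:\mathbb R^m\to\mathbb R$ be any function.*

1. *If $\phi\circ F=W_d\circ\lambda$ on $\Omega$, then $m\ge d$.*
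2. *If $\phi\circ F=W_N\circ q$ on $\Omega$, then $m\ge d(d+1)/2$.*

*Moreover, a feature $F_\ell$ that is defined on $\{0\prec H\prec MI\}$ is $C^1$ there in each of these cases:*

- *(a) $\psi_\ell$ is $C^1$ and $\int\|v\|^2\max_{0\le t\le M\|v\|^2}|\psi_\ell'(t)|\,d\mu_\ell(v)<\infty$;*
- *(b) $\mu_\ell=\mathcal N(0,I_d)$.*

The proof is in Appendix B.

Condition (a) is the integrability hypothesis in the bias theorem of Tahmasebi et al. (2024). Their two universal constructions satisfy (b) and (a), respectively, so both lower bounds are attained.

Theorems 1 and 2 together give a sharp threshold for smooth Lipschitz inner functions. If the measures must have a finite moment of a given order below two, then $m=1$ is universal. If they must have a finite second moment, then the least universal $m$ is $d(d+1)/2$.

The unboundedness of $\psi$ and of the support of $\mu$ in Theorem 1 cannot be avoided, even for approximation.

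**Proposition 1.** *Let $d\ge2$ and $m=1$, and let $\mu$ be a probability measure. Suppose that $\psi$ is bounded or that $\mu$ has bounded support. Then for $S(H)=\sum_{i<j}(\lambda_i-1)(\lambda_j-1)$ and every function $\phi$,*
$$\sup_{H\in K_2}|S(H)-\phi(F(H))|\ge\tfrac12.$$

The proof is in Appendix C.

## 5 Explicit Bias

Theorem 2 and Proposition 1 might suggest that one bounded integral can produce only special biases. This is false, because the bias of $L_\rho$ on a fixed domain need not be $\phi\circ F$.

Let $L(x)=0$ and $H=\nabla^2L(x)$. At the nearby point $x+\rho z$, the loss is $\rho^2(\frac12z^tHz+o(1))$, and the difference quotients in Definition 2 converge to
$$p_{z,H}(v)=z^tHv+\tfrac12v^tHv.$$
The displacement thus changes the loss and the regularizer at the same order $\rho^2$, and a minimizer will choose the best $z$. Lemma 7 in Appendix E makes this precise.

**Definition 3 (Relaxed sharpness measure).** For bounded $\psi_\ell$ and probability measures $\mu_\ell$, put
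$$\overline S(H)=\inf_{z\in\mathbb R^d}\Big\{\tfrac12z^tHz+\Phi(p_{z,H})\Big\},\qquad H\succeq0.$$

The choice $z=0$ gives $\phi(F(H))$. The bias theorem of Tahmasebi et al. (2024) sees only this value, because its proof works on the set $\{\|\nabla L\|<\rho^2\}$, which shrinks with $\rho$.

**Theorem 3 (Universality of the relaxed measure).** *Let $J=9d(d+3)/2$. Lebesgue-almost every tuple $(v_1,\dots,v_J)\in(\mathbb R^d)^J$ has the following property. For all $M,\varepsilon>0$ and every continuous $S:K_M\to\mathbb R$, there is a continuous $\psi:\mathbb R\to\mathbb R$, constant outside a bounded interval, such that for every $H\in K_M$,*
$$\min_{z\in\mathbb R^d}\Big\{\tfrac12z^tHz+\frac1J\sum_{j=1}^J\psi\big(z^tHv_j+\tfrac12v_j^tHv_j\big)\Big\}=S(H),\tag{1}$$
*and*
$$\frac1J\sum_{j=1}^J\psi\big(p_{z,H}(v_j)\big)\ge S(H)-\varepsilon\qquad\text{for all }z\in\mathbb R^d.\tag{2}$$

*Conversely, if a relaxed measure, with any $m$ and $\phi$, equals $\|H-\frac M2I\|_{\mathrm{op}}^{1/2}$ on $K_M$, then the union of the supports of its measures has at least $d(d+1)/2$ points.*

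The proof is in Appendix D.

The idea is that the minimization over $z$ does the encoding. We assign to each $H$ small displacements $z$ for which any one nonzero number $p_{z,H}(v_j)$ identifies $H$. On these numbers, $\psi$ is set so that the expression in (1) equals $S(H)$. On all other numbers, $\psi$ charges a penalty. The main difficulty is to ensure that no displacement escapes the penalty by producing numbers that belong to other matrices.

We can now state the consequence for training objectives. Take $m=1$, $\phi(t)=t$, and $\mu$ uniform on $v_1,\dots,v_J$, so that
$$L_\rho(x)=L(x)+\frac{\rho^2}J\sum_{j=1}^J\psi\Big(\frac{L(x+\rho v_j)-L(x)}{\rho^2}\Big).\tag{3}$$

**Theorem 4 (Universal explicit bias with one integral).** *Let $S:\mathrm{Sym}_d\to\mathbb R$ be continuous, let $M,\varepsilon>0$, and let $v_1,\dots,v_J$ and $\psi$ be given by Theorem 3. Assume that:*

- *$L:\mathbb R^d\to\mathbb R_{\ge0}$ is twice continuously differentiable;*
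- *$U$ is a bounded open set, $\Gamma=\{x\in U:L(x)=0\}$ is nonempty, and every zero of $L$ in $\overline U$ lies in $\overline\Gamma$;*
- *$\nabla^2L\preceq MI$ on $\Gamma$.*

*Put $S_*=\inf_{x\in\Gamma}S(\nabla^2L(x))$ and fix $\Delta\ge0$. Then every $u\in U$ with*
$$L_\rho(u)\le\inf_{x\in U}L_\rho(x)+\Delta\rho^2\tag{4}$$
*satisfies*
$$L(u)\le(\Delta+\varepsilon+o(1))\rho^2,\qquad S_*-o(1)\le S(\nabla^2L(u))\le S_*+\Delta+o(1).$$
*The terms $o(1)$ tend to zero as $\rho\to0$, uniformly in $u$.*

The proof is in Appendix E.

The perturbations depend only on $d$, and they may be drawn once from a Gaussian distribution. The function $\psi$ does not depend on $L$, $U$, $\Delta$ or $\rho$. The set $\Gamma$ need not be a manifold, and the rank of the Hessian may vary along it.

The sharpness guarantee contains no $\varepsilon$. The loss guarantee has a term $\varepsilon\rho^2$ that is absent from the earlier bias theorems; it pays for the displacement. One cannot take $\varepsilon=0$ in Theorem 3. A minimizer in (1) would then have $Hz=0$, which gives $F=S$ on $K_M$, and Proposition 1 rules this out in general.

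## 6 Sharpness-Aware Minimization with One Sample

The function $\psi$ of Theorem 3 is uniformly continuous. Mollifying it gives a smooth $\tilde\psi$ with compactly supported derivative and $\|\tilde\psi-\psi\|_\infty\le\varepsilon$. This changes (3) by at most $\varepsilon\rho^2$. Theorem 4 therefore holds for the smoothed objective, with $\Delta+2\varepsilon$ in place of $\Delta$ in its conclusions.

For $j$ uniform in $[J]$, the vector
$$\nabla L(x)+\tilde\psi'\Big(\frac{L(x+\rho v_j)-L(x)}{\rho^2}\Big)\big(\nabla L(x+\rho v_j)-\nabla L(x)\big)$$
is an unbiased estimate of the gradient of the smoothed objective. It is the update direction of Algorithm 1 of Tahmasebi et al. (2024) with one sample, and it uses two gradient evaluations. Unbiasedness comes from the linearity of $\phi$.

These are statements about the objective and its near-minimizers. The function $\psi$ comes from a category argument and may oscillate rapidly. We claim no bound on the variance of the estimate or on the time needed to reach (4).

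## 7 Conclusion

One integral represents every continuous function of the Hessian, and one finite average makes any such function the explicit bias of a sharpness-aware objective. The values $d$ and $d(d+1)/2$ are the exact cost of representation by continuously differentiable features. Two questions remain open. The first is the least universal $m$ for features that are only assumed continuous. The second is which biases can be obtained with $m=1$ from an objective that gradient methods minimize efficiently.

## Appendix A. Proof of Theorem 1

We first extend the encoding of Schmidt-Hieber (2021) from the cube to $\mathbb R^N$.

**Lemma 1.** *There are a right-continuous function $\Psi:\mathbb R\to\mathbb R$ of locally bounded variation and a continuous map $\mathcal D:\mathbb R\to\mathbb R^N$ such that $E(y)=\sum_{j=1}^N3^{j-1}\Psi(y_j)$ satisfies $\mathcal D(E(y))=y$ for all $y\in\mathbb R^N$.*

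*Proof.* Enumerate $\mathbb Z$ as $n_0,n_1,\dots$. Put
$$b_i(t)=\mathbf 1\{\lfloor t\rfloor=n_i\}\quad(i\ge0),\qquad b_{-k}(t)=\lfloor2^kt\rfloor\bmod2\quad(k\ge1).$$
Then $t=\sum_{i\ge0}n_ib_i(t)+\sum_{k\ge1}2^{-k}b_{-k}(t)$. Define
$$\Psi(t)=\sum_{i\in\mathbb Z}3^{Ni}b_i(t).$$
On a bounded interval, only finitely many terms with $i\ge0$ are nonzero, and $b_{-k}$ has variation $O(2^k)$. Hence the series converges there uniformly and has bounded variation. Each term is right-continuous, so $\Psi$ is too.

Let $\mathcal C$ be the set of numbers $\xi=\sum_{r\in\mathbb Z}\xi_r3^r$ with $\xi_r\in\{0,1\}$ and $\xi_r=0$ for all large $r$. If the highest position at which two digit sequences differ is $r$, their sums differ by at least $3^r/2$. So each digit is a well-defined, locally constant function on $\mathcal C$. For each $R$, the numbers with no nonzero digit above position $R$ form a compact set, and all others are at least $3^{R+1}$. So $\mathcal C$ is closed.

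For $\xi\in\mathcal C$ and $j\in[N]$, put
$$\mathcal D_j(\xi)=\sum_{i\ge0}n_i\,\xi_{Ni+j-1}+\sum_{k\ge1}2^{-k}\xi_{-Nk+j-1}.$$
The first sum is locally finite and the second converges uniformly, so $\mathcal D_j$ is continuous. Extend it to $\mathbb R$ by Tietze's theorem. The number $E(y)$ lies in $\mathcal C$, and its digit in position $Ni+j-1$ is $b_i(y_j)$. Hence $\mathcal D_j(E(y))=y_j$. ∎

The next lemma removes the discontinuity from the inner function.

**Lemma 2.** *Let $\Psi:\mathbb R\to\mathbb R$ be right-continuous and of locally bounded variation. There are $\psi\in C^\infty(\mathbb R)$ with $|\psi'|\le1$, and numbers $\alpha_k,r_k>0$ with $\sum_k\alpha_kr_k^\theta<\infty$ for every $\theta\in[0,1)$, such that*
$$\sum_{k\ge1}\alpha_k\psi(r_kt)=\Psi(t)-\Psi(0)\qquad\text{for every }t\in\mathbb R.$$
*The series converges absolutely.*

*Proof.* We may assume $\Psi(0)=0$. Fix a smooth probability density $\beta$ with compact support in $(0,1)$, and put
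$$\Psi_k(t)=\int_0^1\Psi(t+s/k)\beta(s)\,ds.$$
Each $\Psi_k$ is smooth. By right-continuity and bounded variation, for every $t$,
$$\Psi_k(t)\to\Psi(t),\qquad\sum_{k\ge1}|\Psi_{k+1}(t)-\Psi_k(t)|\le\operatorname{Var}_{[t,t+1]}\Psi<\infty.\tag{5}$$

Let $A_k=\{t:1/k\le|t|\le k\}$. Choose smooth functions $\chi_k$ equal to $1$ on $A_k$ and supported in $A_{k+1}$. Starting from $r_0=1$, we define $\alpha_k$, $r_k$ and smooth functions $h_k$ by induction. Given those of smaller index, put
$$G_{k-1}(t)=\sum_{1\le i,l<k}\alpha_ih_l(r_it),\qquad g_k=\chi_k\,(\Psi_k-G_{k-1}),\qquad\Lambda_k=1+\|g_k'\|_\infty.$$
Choose $r_k$ so large that
$$r_k>(k+1)^2r_{k-1},\qquad\Lambda_kr_k^{-1/k}\le2^{-k},\tag{6}$$
and set
$$\alpha_k=\Lambda_k/r_k,\qquad h_k(t)=\alpha_k^{-1}g_k(t/r_k).$$

Then $|h_k'|\le1$, and $h_k$ is supported in $r_kA_{k+1}$. By (6), these supports are pairwise disjoint and leave every bounded set. Hence $\psi=\sum_kh_k$ is smooth, $|\psi'|\le1$, and $\psi(0)=0$. For $k\ge1/(1-\theta)$, (6) also gives $\alpha_kr_k^\theta\le2^{-k}$, which proves the summability claim.

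We next show that
$$h_l(r_it)=0\qquad\text{whenever }t\in A_k,\ i\ne l,\ \max(i,l)\ge k.\tag{7}$$
Let $n=\max(i,l)$, so that $t\in A_n$. If $h_l(r_it)\ne0$, then $r_it/r_l\in A_{n+1}$. Therefore $(n+1)^{-2}\le r_i/r_l\le(n+1)^2$, which contradicts (6).

By (7), for $t\in A_k$,
$$\sum_{i=1}^k\alpha_i\psi(r_it)=G_{k-1}(t)+\alpha_kh_k(r_kt)=G_{k-1}(t)+g_k(t)=\Psi_k(t).$$
Every $t\ne0$ lies in $A_k$ for all large $k$. By (5), the series then converges absolutely to $\Psi(t)$. At $t=0$ every term vanishes. ∎

*Proof of Theorem 1.* Apply Lemma 2 to the function $\Psi$ of Lemma 1. Define
$$\mu=\frac1\kappa\sum_{j=1}^N\sum_{k\ge1}3^{j-1}\alpha_k\,\delta_{\sqrt{r_k}\,u_j},$$
where $\kappa\in(0,\infty)$ makes the total mass one. The moments of order below two are finite by Lemma 2. For every $H$, the following integral converges absolutely:
$$F(H)=\int\psi\big(\tfrac12v^tHv\big)\,d\mu(v)=\frac1\kappa\sum_{j=1}^N3^{j-1}\sum_{k\ge1}\alpha_k\psi(r_kq_j(H))=\frac{E(q(H))-E(0)}\kappa.$$
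The function $\phi(s)=S\big(q^{-1}(\mathcal D(\kappa s+E(0)))\big)$ is continuous, and Lemma 1 gives $\phi(F(H))=S(H)$. ∎

## Appendix B. Proof of Theorem 2

**Lemma 3.** *If $y$ is a $C^1$ curve in $\mathbb R^n$ defined near $0$ and $y'(0)\ne0$, then $W_n\circ y$ is not constant.*

*Proof.* Choose $i$ to maximize $|y_i'(0)|$. On a small interval around $0$, the derivative $y_i'$ does not vanish and $|y_j'|\le2|y_i'|$ for all $j$. For a large $k$ with $i(k)=i$, this interval contains two points at which $32^ky_i$ takes consecutive multiples of $\pi$. Between these points, every coordinate changes by at most $2\pi\,32^{-k}$.

The $k$th term of $W_n$ changes by $2\cdot4^{-k}$ in absolute value. All other terms together change by at most
$$2\pi\,32^{-k}\sum_{l<k}8^l+2\sum_{l>k}4^{-l}\le\Big(\frac{2\pi}7+\frac23\Big)4^{-k}<2\cdot4^{-k}.\qquad∎$$

*Proof of Theorem 2.* Let $(Y,n)=(\lambda,d)$ in part 1 and $(Y,n)=(q,N)$ in part 2. Matrices with simple spectrum form a dense open set, on which $\lambda$ is a smooth submersion. After shrinking $\Omega$, we may thus assume that $Y$ is a smooth submersion. After shrinking it again, to the open set where the Jacobian $\partial F$ has its largest rank, we may assume that this rank is constant.

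Suppose $m<n$, and fix $H_0\in\Omega$. Then
$$\dim\ker\partial F(H_0)\ge N-m>N-n=\dim\ker\partial Y(H_0).$$
By the constant rank theorem, there is a $C^1$ curve $\gamma$ with $\gamma(0)=H_0$ such that $F\circ\gamma$ is constant and $(Y\circ\gamma)'(0)\ne0$. Then $W_n\circ Y\circ\gamma=\phi\circ F\circ\gamma$ is constant, contrary to Lemma 3.

It remains to check the two sufficient conditions. Under (a), the derivative of the integrand with respect to $H$ is continuous and has an integrable majorant, so $F_\ell$ is $C^1$. Under (b), the substitution $u=H^{1/2}v$ gives
$$F_\ell(H)=(2\pi)^{-d/2}(\det H)^{-1/2}\int\psi_\ell\big(\tfrac12\|u\|^2\big)e^{-u^tH^{-1}u/2}\,du.$$
Fix $H_0$ in the domain, and choose $\eta>0$ so that $(1+\eta)H_0$ is also in the domain. For $H$ near $H_0$, the derivative of the integrand is bounded by a constant times
$$\big|\psi_\ell\big(\tfrac12\|u\|^2\big)\big|\exp\Big(-\frac{u^tH_0^{-1}u}{2(1+\eta)}\Big).$$
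This is integrable because the integral defining $F_\ell((1+\eta)H_0)$ converges absolutely. So $F_\ell$ is $C^1$ near $H_0$. ∎

## Appendix C. Proof of Proposition 1

Under either assumption, the integrand is bounded on $K_2\times\operatorname{supp}\mu$, so $F$ is continuous on $K_2$. Consider the following matrices in $K_2$:
$$A_\theta=I+\left(\begin{pmatrix}\cos\theta&0\\0&\cos\theta\end{pmatrix}\oplus0\right),\qquad B_\theta=I+\left(\begin{pmatrix}\cos\theta&\sin\theta\\\sin\theta&-\cos\theta\end{pmatrix}\oplus0\right).$$
If the first two coordinates of $v$ are $(r\cos\alpha,r\sin\alpha)$, then
$$v^tA_\theta v=\|v\|^2+r^2\cos\theta,\qquad v^tB_\theta v=\|v\|^2+r^2\cos(\theta-2\alpha).$$
Fubini's theorem gives $\int_0^{2\pi}(F(A_\theta)-F(B_\theta))\,d\theta=0$. By continuity, $F(A_\theta)=F(B_\theta)$ for some $\theta$. But $S(A_\theta)=\cos^2\theta\ge0$ and $S(B_\theta)=-1$. The error is therefore at least $1/2$ at one of these two matrices. ∎

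## Appendix D. Proof of Theorem 3

Let $\mathcal P$ be the space of polynomials $p(v)=g^tv+\frac12v^tHv$ with $g\in\mathbb R^d$ and $H\in\mathrm{Sym}_d$. Its dimension is $D$, and $J=9D$. We write $H_p$ for the Hessian of $p$.

### D.1 Choice of the perturbations

**Lemma 4.** *Almost every tuple $(v_1,\dots,v_J)$ has the following two properties.*

- *(G1) Any $D$ of the evaluations $p\mapsto p(v_j)$ form a basis of the dual of $\mathcal P$.*
- *(G2) Let $I\subset[J]$ have $2D$ elements, and let $\sigma:I\to[J]\setminus I$ be any map. If $p,\tilde p\in\mathcal P$ satisfy $p(v_j)=\tilde p(v_{\sigma(j)})$ for all $j\in I$, then $p=0$.*

*Proof.* Point evaluations span the dual of $\mathcal P$, so some $D$ of them form a basis. Each determinant relevant to (G1) is thus a nonzero polynomial in the $v_j$, and it vanishes only on a null set.

For (G2), fix $I$, $\sigma$ and the vectors $v_k$ with $k\notin I$. The space
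$$V=\{(\tilde p(v_{\sigma(j)}))_{j\in I}:\tilde p\in\mathcal P\}\subset\mathbb R^I$$
is then fixed and has dimension at most $D$. We need the map $\mathcal P\to\mathbb R^I/V$ given by $p\mapsto(p(v_j))_{j\in I}$ to be injective. Its $D\times D$ minors are polynomials in $(v_j)_{j\in I}$. Hence injectivity for one choice of these vectors implies injectivity for almost every choice.

Choose $I_0\subset I$ of size $D$ such that the only element of $V$ vanishing on $I_0$ is zero. Put $v_j=0$ for $j\in I_0$. Choose the other $D$ vectors so that their evaluations form a basis. If $(p(v_j))_{j\in I}$ lies in $V$, then it vanishes on $I_0$, because $p(0)=0$. It is therefore zero, and so $p=0$.

The set of tuples violating (G2) is semialgebraic, hence measurable. Fubini's theorem and a finite union over $(I,\sigma)$ finish the proof. ∎

Fix such a tuple, and fix $M$ and $\varepsilon$. Write $K=K_M$. Let $B\subset\mathbb R^d$ be the closed ball of radius $\sqrt{2\varepsilon/M}$ about the origin, so that
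$$\tfrac12z^tHz\le\varepsilon\qquad\text{for }(z,H)\in B\times K.\tag{8}$$
For $w=(z,H)$, write $p_w=p_{z,H}$. Since $p_w(v)=(z+v/2)^tHv$, we have
$$p_w(v)\ne0\ \Longrightarrow\ Hv\ne0.\tag{9}$$

### D.2 Choice of the displacements

Let $\mathbb F\subset\mathbb R$ be the countable field generated by the coordinates of the $v_j$. For $a\in\mathbb F^J$, put
$$\ell_a(w)=\sum_{j=1}^Ja_jp_w(v_j),\qquad b_a=\sum_{j=1}^Ja_jv_j.$$
The function $z\mapsto\ell_a(z,H)$ is affine with gradient $Hb_a$. We call $a$ *active* at $(z,H)$ if $Hb_a\ne0$.

**Lemma 5.** *There is a compact set $Z\subset B\times K$ that projects onto $K$ and has the following property. If $n\ge1$, the points $w_1,\dots,w_n\in Z$ are distinct, and $a^i\in\mathbb F^J$ is active at $w_i$ for each $i$, then*
$$\sum_{i=1}^n\ell_{a^i}(w_i)\ne0.$$

*Proof.* Let $X=B\times K$. Let $\mathcal Z$ be the family of compact subsets of $X$ that project onto $K$. In the Hausdorff metric, this is a nonempty closed subset of the space of nonempty compact subsets of $X$. It is therefore complete.

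Consider the closed balls of $X$ with rational radii and with centers in a fixed countable dense set. A *test* consists of pairwise disjoint such balls $X_1,\dots,X_n$ and vectors $a^1,\dots,a^n\in\mathbb F^J$, with $a^i$ active at every point of $X_i$. A set $Z$ *fails* the test if $\sum_i\ell_{a^i}(w_i)=0$ for some points $w_i\in Z\cap X_i$.

There are countably many tests. Activity is an open condition, so a set that passes all tests has the required property. By compactness, the sets failing a given test form a closed subset of $\mathcal Z$. By Baire's theorem, it suffices to show that the sets passing a given test are dense.

Fix a test, a set $Z\in\mathcal Z$, and $\eta>0$. For each $w=(z_0,H_0)\in Z$, choose an open neighborhood $O_w$ of $w$ in $X$ that has diameter less than $\eta$ and misses every $X_i$ not containing $w$. We construct a compact set $Y_w\subset O_w$ whose projection is a neighborhood of $H_0$ in $K$.

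- If $w$ lies in no $X_i$, take $Y_w=\{z_0\}\times Q$, where $Q$ is a small closed neighborhood of $H_0$ in $K$.
- Otherwise $w\in X_i$ for exactly one $i$. Write $a=a^i$. The affine function $\ell_a(\cdot,H_0)$ is not constant. So there is $z_1$ in the interior of $B$ such that $(z_1,H_0)\in O_w$ and $\tau:=\ell_a(z_1,H_0)$ lies in $\sqrt2+\mathbb Q$. For $H$ near $H_0$, put
$$z(H)=z_1+\frac{\tau-\ell_a(z_1,H)}{\|Hb_a\|^2}\,Hb_a.$$
This map is continuous, $z(H_0)=z_1$, and $\ell_a(z(H),H)=\tau$. Take $Y_w=\{(z(H),H):H\in Q\}$, where $Q$ is a closed neighborhood of $H_0$ small enough that $Y_w\subset O_w$.

Choose finitely many $w\in Z$ such that the sets $O_w$ cover $Z$ and the projections of the sets $Y_w$ cover $K$. Let $Z'$ be the union of these $Y_w$. Then $Z'\in\mathcal Z$, and its Hausdorff distance from $Z$ is at most $\eta$.

On $Z'\cap X_i$, the function $\ell_{a^i}$ takes values in $\sqrt2+\mathbb Q$. Every sum in the test thus lies in $n\sqrt2+\mathbb Q$ and is nonzero. So $Z'$ passes the test. ∎

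### D.3 Decoding

Fix $Z$ as in Lemma 5, and define the compact set
$$C=\{p_w(v_j):w\in Z,\ j\in[J]\}\subset\mathbb R.$$
Since $0\in K$, some $w\in Z$ has $p_w=0$. In particular $0\in C$.

**Lemma 6.**

1. *For each $t\in C\setminus\{0\}$ there is exactly one $w(t)\in Z$ such that $p_{w(t)}(v_j)=t$ for some $j$. The map $t\mapsto w(t)$ is continuous on $C\setminus\{0\}$.*
2. *If $p\in\mathcal P$ and $p(v_j)\in C$ for all $j$, then $p=p_w$ for some $w\in Z$.*

*Proof.* For part 1, suppose that $p_w(v_j)=p_{w'}(v_k)\ne0$ with $w\ne w'$. By (9), the vectors $e_j$ and $-e_k$ of $\mathbb F^J$ are active at $w$ and $w'$, respectively. This contradicts Lemma 5. If $t_n\to t\ne0$ in $C$, every limit point $w$ of $w(t_n)$ satisfies $p_w(v_j)=t$ for some $j$, so $w=w(t)$. Continuity follows because $Z$ is compact.

For part 2, we may assume $p\ne0$. By (G1), the set $I=\{j:p(v_j)\ne0\}$ has more than $8D$ elements. Partition $I$ into classes $I_1,\dots,I_n$ according to the value of $w(p(v_j))$. Let $w_i=(z_i,H_i)$ be the value on $I_i$. These points are distinct, and there is a map $\sigma:I\to[J]$ with
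$$p(v_j)=p_{w_i}(v_{\sigma(j)})\ne0\qquad\text{for }j\in I_i.\tag{10}$$

*Step 1: one class contains all but fewer than $D$ elements of $I$.* Suppose instead that $|I\setminus I_i|\ge D$ for every $i$. Consider the $\mathbb F$-vector space
$$\mathcal R=\Big\{c\in\mathbb F^I:\sum_{j\in I}c_j\tilde p(v_j)=0\text{ for all }\tilde p\in\mathcal P\Big\}$$
and its subspaces
$$\mathcal R_i=\Big\{c\in\mathcal R:\sum_{j\in I_i}c_jH_iv_{\sigma(j)}=0\Big\}.$$

Each $\mathcal R_i$ is proper. To see this, pick $j_0\in I_i$ and $D$ indices in $I\setminus I_i$. By (G1), evaluation at $v_{j_0}$ is a linear combination of the evaluations at those $D$ points. The coefficients lie in $\mathbb F$, by Cramer's rule in the monomial basis. This gives $c\in\mathcal R$ with $c_{j_0}=1$ and with no other nonzero entry in $I_i$. By (9) and (10), $H_iv_{\sigma(j_0)}\ne0$, so $c\notin\mathcal R_i$.

A vector space over an infinite field is not a finite union of proper subspaces. Hence some $c\in\mathcal R$ lies in no $\mathcal R_i$. Then $a^i=\sum_{j\in I_i}c_je_{\sigma(j)}$ is active at $w_i$ for every $i$. However, (10) gives
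$$\sum_{i=1}^n\ell_{a^i}(w_i)=\sum_{j\in I}c_jp(v_j)=0.$$
This contradicts Lemma 5. After relabeling, we therefore have $|I_1|>7D$.

*Step 2: $p=p_{w_1}$.* Let $I'=\{j\in I_1:\sigma(j)\ne j\}$. Form a graph on $I'$ by joining $j$ to $\sigma(j)$ whenever both lie in $I'$. Every nonempty subgraph has at most as many edges as vertices, so it has a vertex of degree at most two. The graph is therefore 3-colorable.

If $|I'|\ge6D$, one color class contains a set $I''$ of size $2D$, and $\sigma(I'')\cap I''=\emptyset$. Then (10) and (G2) give $p=0$, a contradiction. Thus $|I'|<6D$, and $\sigma(j)=j$ for more than $D$ indices $j\in I_1$. By (10) and (G1), $p=p_{w_1}$. ∎

### D.4 Construction of $\psi$

Adding the same constant to $S$ and to $\psi$ preserves (1) and (2). So we may assume $S(0)=0$.

**Values on $C$.** For $w=(z,H)\in Z$, put
$$T(w)=S(H)-\tfrac12z^tHz,\qquad\nu(w)=\frac1J\sum_{j=1}^Jp_w(v_j)^2.$$
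If $\nu(w)=0$, then $p_w=0$ by (G1), so $H=0$ and $T(w)=0$. Define
$$\psi_0(0)=0,\qquad\psi_0(t)=t^2\,\frac{T(w(t))}{\nu(w(t))}\quad\text{for }t\in C\setminus\{0\}.$$
The denominator is at least $t^2/J$. By Lemma 6, $\psi_0$ is continuous on $C\setminus\{0\}$.

To check continuity at zero, let $t_n\to0$ in $C\setminus\{0\}$. Any subsequence has a further subsequence along which $w(t_n)$ converges to some $w\in Z$. If $\nu(w)>0$, then $\psi_0(t_n)\to0$ because of the factor $t_n^2$. If $\nu(w)=0$, then $|\psi_0(t_n)|\le J|T(w(t_n))|\to J|T(w)|=0$. So $\psi_0$ is continuous on $C$.

Extend $\psi_0$ to a continuous function on $\mathbb R$ with compact support, and put $\Phi_0(p)=\frac1J\sum_j\psi_0(p(v_j))$. For $w\in Z$, every nonzero value $t=p_w(v_j)$ has $w(t)=w$. Summing over $j$ gives
$$\Phi_0(p_w)=T(w)\qquad\text{for all }w\in Z.\tag{11}$$
When $\nu(w)=0$, both sides are zero.

**The penalty outside $C$.** On the closed set $\mathcal P_K=\{p\in\mathcal P:H_p\in K\}$, define
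$$h(p)=\sup_{v\in\mathbb R^d}(-p(v))\in[0,\infty],\qquad\delta(p)=\max_j\operatorname{dist}(p(v_j),C),$$
$$f(p)=S(H_p)-\min\{h(p),\varepsilon\}-\Phi_0(p).$$
For $H\succeq0$, completing the square gives $h(p_{z,H})=\frac12z^tHz$. The function $h$ is a supremum of linear functions, so it is lower semicontinuous. Hence $f$ is bounded and upper semicontinuous. By (8) and (11), $f(p_w)=0$ for all $w\in Z$.

Put
$$\omega_0(s)=\begin{cases}\sup\{f(p):p\in\mathcal P_K,\ \delta(p)\le s\},&0\le s<1,\\ \sup\{f(p):p\in\mathcal P_K\},&s\ge1.\end{cases}$$
This function is nonnegative, bounded and nondecreasing.

We claim that $\omega_0(s)\to0$ as $s\to0$. Let $p_n\in\mathcal P_K$ satisfy $\delta(p_n)\to0$. The values $p_n(v_j)$ are bounded, so $(p_n)$ is bounded by (G1). By Lemma 6, each of its limit points is $p_w$ for some $w\in Z$. Upper semicontinuity gives $\limsup_nf(p_n)\le0$, which proves the claim.

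Put $\omega(0)=0$ and $\omega(s)=s^{-1}\int_s^{2s}\omega_0(r)\,dr$ for $s>0$. Then $\omega_0(s)\le\omega(s)\le\omega_0(2s)$. The function $\omega$ is continuous on $[0,\infty)$ and constant on $[1,\infty)$. Finally, define
$$\psi(t)=\psi_0(t)+J\,\omega(\operatorname{dist}(t,C)).$$
This function is continuous, and it is constant outside a bounded interval.

Let $\Phi(p)=\frac1J\sum_j\psi(p(v_j))$. For every $p\in\mathcal P_K$,
$$\Phi(p)\ge\Phi_0(p)+\omega(\delta(p))\ge\Phi_0(p)+f(p)=S(H_p)-\min\{h(p),\varepsilon\}.$$
Taking $p=p_{z,H}$ proves (2). It also shows that the expression minimized in (1) is always at least $S(H)$.

Given $H\in K$, choose $z$ with $w=(z,H)\in Z$. All the values $p_w(v_j)$ lie in $C$, so (11) gives $\Phi(p_w)=S(H)-\frac12z^tHz$. The value $S(H)$ is thus attained, which proves (1).

### D.5 The lower bound on the number of perturbations

Suppose that the union of the supports has fewer than $N$ points. Then some $A\in\mathrm{Sym}_d$ with $\|A\|_{\mathrm{op}}=1$ satisfies $v^tAv=0$ at all of them. Put $H_s=\frac M2I+sA$ for $|s|\le M/4$, and substitute $g=H_sz$ in Definition 3. On the supports,
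$$p_{z,H_s}(v)=g^tv+\tfrac M4\|v\|^2,$$
which does not depend on $s$. Therefore
$$\overline S(H_s)=\inf_{g\in\mathbb R^d}\Big\{\tfrac12g^tH_s^{-1}g+G(g)\Big\}$$
for a bounded function $G$ that does not depend on $s$.

Comparison with $g=0$ restricts the infimum to $\|g\|^2\le4M\|G\|_\infty$. For these $g$, the functions $s\mapsto\frac12g^tH_s^{-1}g$ have a common Lipschitz constant. So $s\mapsto\overline S(H_s)$ is Lipschitz, and it cannot equal $|s|^{1/2}$. This completes the proof of Theorem 3. ∎

## Appendix E. Proof of Theorem 4

The following lemma holds for any $m$ and any continuous $\phi$.

**Lemma 7.** *Let $L\ge0$ be $C^2$, let the $\psi_\ell$ be bounded and continuous, and let the $\mu_\ell$ be probability measures.*

1. *If $L(x)=0$ and $H=\nabla^2L(x)$, then for every $z$,*
$$\rho^{-2}L_\rho(x+\rho z)\to\tfrac12z^tHz+\Phi(p_{z,H})\qquad\text{as }\rho\to0.$$
2. *Suppose that $\rho_n\to0$, $x_n\to x$, and $\rho_n^{-2}L(x_n)\to a<\infty$. Then $L(x)=0$. With $H=\nabla^2L(x)$, there is $z$ such that $\frac12z^tHz\le a$ and, along a subsequence, $R_{\rho_n}(x_n)\to\Phi(p_{z,H})$.*

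*Proof.* In part 1, $x$ is a global minimum. Hence $\nabla L(x)=0$, and $\rho^{-2}L(x+\rho y)\to\frac12y^tHy$ for every $y$. Apply this with $y=z$ and $y=z+v$, and use dominated convergence in $v$.

In part 2, $L(x)=0$ by continuity. Put $g_n=\nabla L(x_n)/\rho_n$. Taylor's formula and the continuity of the Hessian give
$$\frac{L(x_n+\rho_nv)-L(x_n)}{\rho_n^2}=g_n^tv+\tfrac12v^tHv+o(1),$$
uniformly for $v$ in bounded sets. Since $L\ge0$, the left side is at least $-\rho_n^{-2}L(x_n)$, which tends to $-a$. Taking $v=-g_n/\|g_n\|$ when $g_n\ne0$ shows that $(g_n)$ is bounded.

Pass to a subsequence with $g_n\to g$. The quotients converge pointwise to $p(v)=g^tv+\frac12v^tHv$, and $p\ge-a$ on $\mathbb R^d$. This lower bound forces $g\perp\ker H$, so $g=Hz$ for some $z$. Hence $p=p_{z,H}$ and $\frac12z^tHz=-p(-z)\le a$. Dominated convergence gives $R_{\rho_n}(x_n)\to\Phi(p)$. ∎

*Proof of Theorem 4.* Every point of $\overline\Gamma$ is a global minimum of $L$, and its Hessian lies in $K_M$.

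Let $x\in\Gamma$, and let $z$ attain the minimum in (1) for $H=\nabla^2L(x)$. Since $U$ is open, $x+\rho z\in U$ for small $\rho$. Applying part 1 of Lemma 7 and then taking the infimum over $x\in\Gamma$ gives
$$\limsup_{\rho\to0}\ \rho^{-2}\inf_UL_\rho\le S_*.\tag{12}$$

Now take any $\rho_n\to0$ and any $x_n\in U$ satisfying (4) with $\rho=\rho_n$. Since $|R_\rho|\le\|\psi\|_\infty$, (12) shows that $\rho_n^{-2}L(x_n)$ is bounded. Pass to a subsequence along which $x_n\to x\in\overline U$, $\rho_n^{-2}L(x_n)\to a$, and the conclusion of part 2 of Lemma 7 holds. Then $L(x)=0$, so $x\in\overline\Gamma$. Hence $H=\nabla^2L(x)$ lies in $K_M$, and $S(H)\ge S_*$ by continuity.

By (4) and (12),
$$a+\Phi(p_{z,H})\le S_*+\Delta.$$
Combining this with (1) and $\frac12z^tHz\le a$ gives
$$S_*\le S(H)\le\tfrac12z^tHz+\Phi(p_{z,H})\le S_*+\Delta.$$
Combining it with (2) gives
$$a\le S_*+\Delta-(S(H)-\varepsilon)\le\Delta+\varepsilon.$$
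Finally, $S(\nabla^2L(x_n))\to S(H)$.

Thus every sequence of points satisfying (4), with radii tending to zero, has a subsequence along which all the asserted bounds hold in the limit. If one of the bounds failed by a fixed positive amount for arbitrarily small $\rho$, we would obtain a sequence with no such subsequence. The bounds therefore hold, with error terms uniform in $u$. ∎
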